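# Sharp Limits of Residual-Based Parameter Choice for Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many rules for choosing the Tikhonov regularization parameter minimize a criterion that is nondecreasing in the residual norm and uses the data in no other way. Examples are generalized cross-validation (GCV), its robust versions RGCV and R₁GCV, $C_p$ and the discrepancy principle. We determine how well any such rule can cope with unknown correlation. We assume Gaussian errors, eigenvalues that decay like $i^{-r}$, and a solution smooth enough for the bias to saturate. The robust criteria are minimized over $\lambda\ge(n^{-1}\log n)^r$.

For short-memory errors, we compare rules by their asymptotic inefficiency in the worst case over signal amplitudes, with exact constants. In the $W$ norm risk, every rule in the class is matched or beaten by R₁GCV with a single robustness parameter, for all correlation structures at once. In the prediction risk, RGCV has the same property for white and red noise. For periodic problems, it follows that any rule in the class that is asymptotically optimal for prediction under white noise breaks down at AR(1) correlation $(r-1)/(3r+1)$, and this value is sharp.

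For the power-law red noise model of Lukas, with unknown noise level, we find the best rate compatible with a given guarantee for white noise. A rule in the class that is rate optimal in the $W$ norm for white noise, over a range of signal-to-noise ratios, loses at least the power of $n$ that R₁GCV loses.

**Subject Classifications:** 65J20, 65J22, 62G08, 62C07

## 1 Introduction

Suppose that we observe $y_i=aL_if_0+\varepsilon_i$, $i=1,\dots,n$. Here the $L_i$ are bounded linear functionals on a Hilbert space $W$, the element $f_0\in W$ is fixed, and $a>0$ is an unknown amplitude. The errors have mean 0 and may be correlated. We estimate $af_0$ by the minimizer $f_\lambda$ of

$$n^{-1}\sum_{i=1}^n(L_if-y_i)^2+\lambda\|f\|_W^2 .$$

Let $A=A(\lambda)$ be the influence matrix, and put

$$S(\lambda)=n^{-1}\|(I-A)\boldsymbol y\|^2,\qquad \mu_1=n^{-1}\operatorname{tr}A,\qquad \mu_2=n^{-1}\operatorname{tr}A^2,\qquad \mu_{12}=-d\mu_1/d\lambda .$$

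GCV [17] minimizes $V=S/(1-\mu_1)^2$. It is asymptotically optimal for prediction with independent errors [10], but it undersmooths when the errors are positively correlated. Robust GCV (RGCV) [16, 11] and strong robust GCV (R₁GCV) [12] minimize, respectively,

$$(\gamma+(1-\gamma)\mu_2)V\qquad\text{and}\qquad(\gamma+(1-\gamma)\mu_{12})V. \tag{1.1}$$

Lukas [13] studied these two methods for correlated data. His theory concerns eigenvalues that decay like $i^{-r}$ and a noise spectrum that decays like $i^{-rt}$. For $t$ below

$$t_c=1-(1-1/r)^{1/2},$$

he showed that the expected R₁GCV function locally tracks a risk whose minimizer has order $n^{-r(1+rt)/(3r+1)}$. For $t>0$, this differs from the optimal order by a power of $n$. In his simulations with AR(1) errors, RGCV with $\gamma=0.1$ was stable at correlation $0.4$ but not at $0.8$.

The factors in (1.1) are only two of many possibilities. A better factor, or a different way of penalizing the residual, might remove the loss in rate or withstand more correlation at the same cost. We show that this cannot happen within the following class.

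**Definition 1.1.** A *residual method* is a measurable choice $\hat\lambda(\boldsymbol y)\in[0,\infty]$ which, whenever it is positive, is the largest minimizer over $(0,\infty]$ of

$$\Phi_n(\lambda,S(\lambda)).$$

Here $\Phi_n$ is a nonrandom function with values in $[-\infty,\infty]$ that is nondecreasing in its second argument.

No regularity of $\Phi_n$ is required. It may depend on the functionals and on $f_0$, but not on $a$ or on the correlation. The class contains GCV multiplied by any nonrandom positive weight, as well as $C_p$, AIC and BIC. It also contains the discrepancy principle, for which $\Phi_n(\lambda,x)$ equals $-\lambda$ when $x$ is at most a given threshold and $+\infty$ otherwise. For scale-invariant methods such as (1.1), varying $a$ is the same as varying the noise level.

The closest earlier results concern individual criteria. Asymptotic inefficiencies of RGCV for uncorrelated data were derived in [11, 14]. The effect of short-range dependence on cross-validation for kernel smoothers was found in [1, 5, 7]. Our calculations for the criteria (1.1) follow these works and [13]. Other authors adapt the criterion to known or estimated dependence [2, 4], resample or omit blocks of data [6], or use other functionals of the data [3, 8, 9]. We know of no earlier lower bound under correlation for all residual methods, or even for all reweightings of GCV.

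Section 2 states the assumptions, and Section 3 develops a way to compare two experiments. In Section 4 we show that, for short-memory errors, the one-parameter families (1.1) cannot be improved, even by a constant factor (Theorem 4.1 and Corollary 4.1). In Section 5 we find the best rate for the red noise model of [13], for every $0<t<1/r$, subject to a uniform guarantee for white noise (Theorem 5.1). Both the rate in [13] and the threshold $t_c$ turn out to be features of the whole class. Section 6 gives numerical values and explains the scope of the bounds.

## 2 Representation and assumptions

We use the spectral representation in [13]. Let $Q$ be the Gram matrix of the representers of the $L_i$. Let $n^{-1}Q$ have eigenvalues $\bar\lambda_i>0$ and eigenvectors $\bar{\boldsymbol\phi}_i$ with $n^{-1}(\bar{\boldsymbol\phi}_i,\bar{\boldsymbol\phi}_k)=\delta_{ik}$. Write $\hat v_i=n^{-1}(\boldsymbol v,\bar{\boldsymbol\phi}_i)$, $\boldsymbol g=(L_if_0)_{i=1}^n$ and $h_i=\bar\lambda_i/(\bar\lambda_i+\lambda)$. Then

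$$S=\sum(1-h_i)^2\hat y_i^2,\quad \mu_1=n^{-1}\sum h_i,\quad \mu_2=n^{-1}\sum h_i^2,\quad \mu_{12}=n^{-1}\sum h_i^2/\bar\lambda_i .$$

For $j\in\{0,1\}$, define the risk and the inefficiency by

$$ER_j(\lambda)=a^2\sum\bar\lambda_i^{-j}(1-h_i)^2\hat g_i^2+\sum\bar\lambda_i^{-j}h_i^2E\hat\varepsilon_i^2,\qquad I_j=\frac{ER_j(\hat\lambda)}{\inf_\lambda ER_j(\lambda)} .$$

Thus $ER_0$ is the prediction risk, and $ER_1$ is the $W$ norm risk relative to the minimum norm interpolant of the exact data, as in [13, (5.1)]. The first sum (the squared bias) increases with $\lambda$, and the second (the variance) decreases. Throughout, $j$ is fixed, and $\approx$ and $\lesssim$ denote bounds up to constant factors.

**Assumption 2.1.** For some $r>1$, we have $\bar\lambda_i\approx i^{-r}$ uniformly in $1\le i\le n$. Also $i^r\bar\lambda_i\to1$ whenever $i\to\infty$ and $i/n\to0$.

**Assumption 2.2.** For $0\le l\le j$, the sum $\sum_i\hat g_i^2\bar\lambda_i^{-2-l}$ converges to some $B_l\in(0,\infty)$ as $n\to\infty$, and

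$$\lim_{m\to\infty}\limsup_{n\to\infty}\sum_{i>m}\hat g_i^2\bar\lambda_i^{-2-l}=0 .$$

Any other positive limit in Assumption 2.1 can be changed to 1 by rescaling the norm of $W$. Assumption 2.2 is a discrete form of the condition $f_0\in W_{2+j}$ in [13]. We put

$$s=j+1/r,\qquad \kappa=\frac{r+1}{r-1},\qquad \kappa_0=\kappa,\qquad \kappa_1=0 .$$

The errors are Gaussian. We write the covariance matrix of $(\sqrt n\,\hat\varepsilon_i)$ as $\sigma^2\Gamma$ and consider two types of model.

**(S)** A *short-memory model with ratio $\rho>0$* is a sequence of matrices $\Gamma$ such that $\operatorname{tr}\Gamma=n$, $\|\Gamma\|=O(1)$, and $\Gamma_{ii}\to\rho$ whenever $i\to\infty$ and $i/n\to0$. White noise has $\Gamma=I$ and $\rho=1$. We call the noise red if $\rho>1$.

**(P)** The *power-law model* has $\Gamma=\operatorname{diag}(\bar\lambda_i^t)$ with $0<t<1/r$. This is the red noise case of [13, Assumption 4.1].

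To treat the two together, we set $t=0$ in (S) and $\rho=1$ in (P), and we write $q=1/r-t$.

**Example 2.1.** Let $L_if=Kf(i/n)$ for a periodic convolution $K$, with

$$Q_{kl}=\sum_{m\in\mathbb Z}\tau_me^{2\pi\mathrm i m(k-l)/n},\qquad \tau_m=\tau_{-m}>0,\qquad \tau_m\sim|2m|^{-r}.$$

The eigenvectors are sampled sines and cosines, which we order by frequency. The eigenvalues are $\sum_p\tau_{m+pn}=\tau_m+O(n^{-r})$ for $|m|\le n/2$, so Assumption 2.1 holds.

Suppose that the Fourier coefficients $g_m$ of $Kf_0$ satisfy $0<\sum|g_m|^2\tau_m^{-2-j}<\infty$. By the Cauchy–Schwarz inequality,

$$\Big|\sum_pg_{m+pn}\Big|^2\le\Big(\sum_p\tau_{m+pn}\Big)^{2+l}\sum_p|g_{m+pn}|^2\tau_{m+pn}^{-2-l}.$$

This controls the tails in Assumption 2.2, and termwise convergence gives $B_l=\sum|g_m|^2\tau_m^{-2-l}$.

Finally, let the errors be stationary with absolutely summable correlations $\varrho_k$. Then $\|\Gamma\|\le\sum|\varrho_k|$, and the diagonal entries at frequency $m$ equal $\sum_k\varrho_k\cos(2\pi km/n)+o(1)$, uniformly in $m$. So (S) holds with $\rho=\sum_{k\in\mathbb Z}\varrho_k$, provided that this sum is positive. For AR(1) errors with correlation $\omega$, we get $\rho=(1+\omega)/(1-\omega)$.

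## 3 Comparison of residual functions

Let $\lambda_-=(n^{-1}\log n)^r$ and $\lambda_+=1/\log n$. We call $[\lambda_-,\lambda_+]$ the *window*. With $h(x)=(1+x^r)^{-1}$, define

$$\ell_{j,t}=\int_0^\infty x^{r(j-t)}h^2\,dx,\qquad \ell'_t=\int_0^\infty x^{-rt}(2h-h^2)\,dx,$$

$$T=n^{-1}\|\boldsymbol\varepsilon\|^2,\qquad N(\lambda)=\sigma^2\rho\,\ell'_t\,n^{-1}\lambda^{-q}.$$

Integration by parts gives $\int h^2=(1-1/r)\int h$. Hence $2\int h=(\kappa+1)\ell_{0,0}$ and $\ell'_0=\kappa\ell_{0,0}$.

**Lemma 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold, with errors of type (S) or (P). The following statements hold uniformly in $a$, $\sigma$ and $\lambda\in[\lambda_-,\lambda_+]$.*

(i) $\mu_2\sim\ell_{0,0}n^{-1}\lambda^{-1/r}$, $\ 2\mu_1\sim(\kappa+1)\mu_2$ *and* $\mu_{12}\sim\ell_{1,0}n^{-1}\lambda^{-1-1/r}$.

(ii) *The squared bias in $ER_j$ is $\sim a^2B_j\lambda^2$, and the variance is $\sim\sigma^2\rho\,\ell_{j,t}n^{-1}\lambda^{t-s}$.*

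(iii) *We have $ET\approx\sigma^2n^{-rt}$, $T/ET\to1$ in probability, and*

$$S(\lambda)=T+a^2B_0\lambda^2(1+o_P(1))-N(\lambda)(1+o_P(1)). \tag{3.1}$$

*Proof.* Take any sequence of values of $\lambda$ in the window and let $k=\lambda^{-1/r}$. Then $k\to\infty$ and $k/n\to0$. Setting $i=\lceil kx\rceil$, we can write

$$k^{-1-r(j-t)}\sum\Gamma_{ii}\bar\lambda_i^{-j}h_i^2$$

as the integral of a step function of $x$. This function converges pointwise to $\rho x^{r(j-t)}h(x)^2$ and is bounded by a multiple of the integrable function $x^{-rt}h(x)$. Dominated convergence gives the variance in (ii). The same argument gives (i), and it shows that

$$U(\lambda)=\sum(2h_i-h_i^2)\hat\varepsilon_i^2$$

satisfies $EU\sim N$. The squared bias equals $a^2\lambda^2\sum h_i^2\hat g_i^2\bar\lambda_i^{-2-j}$. Since $h_i\to1$ for each fixed $i$, Assumption 2.2 completes the proof of (ii).

If $0\le w_i\le1$, the Gaussian quadratic form $X=\sum w_i\hat\varepsilon_i^2$ satisfies $\operatorname{var}X\le2\sigma^2\|\Gamma\|n^{-1}EX$. Since $ET=\sigma^2n^{-1}\operatorname{tr}\Gamma\approx\sigma^2n^{-rt}$ and $rt<1$, we obtain $T/ET\to1$. We also obtain $\operatorname{var}U/(EU)^2\lesssim\lambda^q$.

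Fix $\eta>0$ and apply Chebyshev's inequality at $\lambda_-$ and at the points $\lambda_+(1+\eta)^{-m}$ in the window. The probability that $|U/EU-1|>\eta$ at one or more of these points is $O(\lambda_+^q)\to0$. Between neighbouring points, $U$ is monotone and $N$ changes by a factor of at most $(1+\eta)^q$. As $\eta$ is arbitrary, $U/N\to1$ in probability, uniformly on the window.

Now

$$S=T-U+a^2\sum(1-h_i)^2\hat g_i^2+2a\sum(1-h_i)^2\hat g_i\hat\varepsilon_i .$$

Using $1-h_i=\lambda h_i/\bar\lambda_i$ and $h_i^2\le2h_i-h_i^2$, we bound the last term in absolute value by

$$2a\lambda\Big(\sum(1-h_i)^2\hat g_i^2\bar\lambda_i^{-2}\Big)^{1/2}U^{1/2}.$$

By Assumption 2.2, this is $o(1)(a^2\lambda^2+U)$, which proves (3.1). □

From here on, RGCV and R₁GCV mean the criteria (1.1) minimized over $\lambda\ge\lambda_-$. These are residual methods, with $\Phi_n=+\infty$ for $\lambda<\lambda_-$. We use RGCV when $j=0$ and R₁GCV when $j=1$.

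Put $\xi=(1-\gamma)/\gamma$, and write the criterion divided by $\gamma$ as $G=(1+\pi)S$, where $\pi=\pi(\lambda)\ge0$. We allow $\xi\ge0$ to depend on $n$, but require it to be bounded away from 0 if $j=1$. On the window, Lemma 3.1(i) gives

$$\pi\sim(\xi+\kappa+1)\mu_2\quad(j=0),\qquad\qquad \pi\sim\xi\mu_{12}\quad(j=1). \tag{3.2}$$

Also $N/ET\lesssim(n^r\lambda)^{-q}\to0$ there. Therefore, uniformly on the window,

$$G-T=(1+o_P(1))(1+\pi)a^2B_0\lambda^2+(1+o_P(1))\pi ET-(1+o_P(1))N. \tag{3.3}$$

Since $S$ increases with $\lambda$, we also have

$$G(\lambda)-T\ge S(\lambda_+)-T\qquad\text{for }\lambda\ge\lambda_+ . \tag{3.4}$$

The lower bounds rest on the next two lemmas. The first is a revealed preference argument, familiar in economics as Maskin monotonicity [15].

**Lemma 3.2.** *Suppose that a residual method chooses $\lambda>0$ and $\lambda'>0$ for two data vectors with residual functions $S$ and $S'$, respectively. Then the inequalities*

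$$S'(\lambda)<S(\lambda)\qquad\text{and}\qquad S'(\lambda')>S(\lambda')$$

*cannot both hold.*

*Proof.* If they did, then

$$\Phi_n(\lambda,S(\lambda))\le\Phi_n(\lambda',S(\lambda'))\le\Phi_n(\lambda',S'(\lambda'))\le\Phi_n(\lambda,S'(\lambda))\le\Phi_n(\lambda,S(\lambda)).$$

So both values minimize both criteria. The largest minimizer is chosen, so $\lambda=\lambda'$. The two strict inequalities then contradict each other. □

Primes will always refer to a second experiment. The leading term $T$ in (3.1) is random, and its fluctuations can exceed the terms that we wish to compare. The next lemma selects outcomes for which $T-T'$ has a prescribed value. An outcome is a point $(\sigma,\boldsymbol\varepsilon)$, and $|Z|$ denotes Lebesgue measure.

**Lemma 3.3.** *Let $\mathcal E$ and $\mathcal E'$ be events in two experiments depending on $n$. Let $H_n$ be bounded intervals and let $d_n=o(|H_n|)$. Suppose that, for some constant $C$, all large $n$ and all Borel sets $Z\subset H_n$,*

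$$P(\mathcal E,\ T\in Z)\le C|Z|/|H_n|,\qquad P(T'\in Z)\ge C^{-1}|Z|/|H_n| .$$

*If $\limsup P(\mathcal E,\ T\in H_n)>0$ and $P(\mathcal E')\to1$, then for infinitely many $n$ there are outcomes in $\mathcal E$ and $\mathcal E'$ with $T'=T-d_n$.*

*Proof.* By inner regularity, we may assume that both events are compact. Then so are their images $T(\mathcal E)$ and $T'(\mathcal E')$. By the first inequality, the set $Z=T(\mathcal E)\cap H_n$ has $|Z|\gtrsim|H_n|$ along a subsequence. By the second, $H_n\setminus T'(\mathcal E')$ has measure $o(|H_n|)$. The part of $Z-d_n$ outside $H_n$ has measure at most $|d_n|$. Hence $Z-d_n$ meets $T'(\mathcal E')$ for all large $n$ in the subsequence. □

## 4 Short-memory errors

In this section $\sigma$ is fixed, and $\Phi_n$ may depend on it. For a model $M$ of type (S), define the *asymptotic inefficiency* of a method as

$$J(M)=\inf\{J:\ P(I_j>J)\to0\text{ under }M\text{ for every fixed }a>0\},$$

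with $\inf\emptyset=\infty$. Thus, for any $J<J(M)$, there is an amplitude at which $P(I_j>J)$ does not tend to 0. Let

$$\Psi(z)=\frac{s\,z^{2/(2+s)}+2\,z^{-s/(2+s)}}{2+s}\quad(z>0),\qquad\Psi(z)=\infty\quad(z\le0).$$

On $(0,\infty)$, this function decreases strictly from $\infty$ to $\Psi(1)=1$ and then increases strictly to $\infty$.

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold.*

(a) *For every residual method there is a single number $c>0$ such that*

$$J(M)\ \ge\ \Psi(c/\rho-\kappa_j) \tag{4.1}$$

*for every model $M$ of type (S), where $\rho$ is the ratio of $M$.*

(b) *For $j=0$, use RGCV with fixed $\gamma\in(0,1]$ and put $c=\kappa+1/\gamma$. For $j=1$, use R₁GCV with fixed $\gamma\in(0,1)$ and put $c=\xi B_1/B_0$. Then $I_j\to\Psi(c/\rho-\kappa_j)$ in probability, for every model of type (S) and every $a>0$.*

*Proof.* Define $\lambda_n$ and $\delta_n$ by

$$\delta_n=\sigma^2\ell_{j,0}n^{-1}\lambda_n^{-s}=(2/s)B_j\lambda_n^2 .$$

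Then $\lambda_n\approx n^{-1/(2+s)}$. Since $s<2$, we have $\delta_n\approx n^{-2/(2+s)}=o(n^{-1/2})$. Put $b=a^2$, $\beta=B_0/B_j$ and $\hat u=\hat\lambda/\lambda_n$. By Lemma 3.1, uniformly for $u$ in compact subsets of $(0,\infty)$,

$$ER_j(\lambda_nu)=\delta_n\big[\tfrac s2bu^2+\rho u^{-s}+o(1)\big], \tag{4.2}$$

$$S(\lambda_nu)=T+\beta\delta_n\big[\tfrac s2bu^2-\kappa_j\rho u^{-s}+o_P(1)\big]. \tag{4.3}$$

For $j=1$, we have used $N(\lambda_nu)=O(\lambda_n\delta_n)$. From (4.2) and the monotonicity of the bias and variance,

$$I_j=\Psi(b\hat u^{2+s}/\rho)+o(1) \tag{4.4}$$

when $\hat u$ stays in a compact subset of $(0,\infty)$, and $I_j\to\infty$ when $\hat u$ tends to $0$ or $\infty$.

We prove (b) first. By (3.2) and (3.3), locally uniformly in probability,

$$\frac{G(\lambda_nu)-T}{\beta\delta_n}\ \to\ \tfrac s2bu^2+(c-\kappa_j\rho)u^{-s}.$$

Suppose that $c>\kappa_j\rho$. Then (3.3) also shows that the left side is at least $1-o_P(1)$ times the right side on the whole window. Values $\lambda\ge\lambda_+$ are excluded by (3.4), because $\lambda_+^2/\delta_n\to\infty$. Hence $\hat u$ converges to the minimizer of the limit, which satisfies $bu^{2+s}=c-\kappa_j\rho$, and (4.4) gives the result. If $c\le\kappa_j\rho$, the limit is strictly increasing. Then $\hat u$ leaves every compact subset of $(0,\infty)$ in probability, so $I_j\to\infty$.

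We prove (a) in four steps.

*Step 1: reduction to two models.* For each model with $J(M)<\infty$, let

$$\mathcal C(M)=\{c:\ \Psi(c/\rho-\kappa_j)\le J(M)\}.$$

This is a nonempty compact interval in $(\kappa_j\rho,\infty)$. We must find a point common to all these intervals; if there are no such models, any $c$ will do. Compact intervals that meet pairwise have a common point. So suppose, for a contradiction, that $\mathcal C(M)$ and $\mathcal C(M')$ are disjoint, with the models labelled so that $\rho\ge\rho'$.

The first experiment uses $M$ with $b=1$. The second uses $M'$ with a squared amplitude $b'$ to be chosen. By (4.4), $\hat u$ and $\hat u'$ approach, in probability, the compact intervals

$$\Omega=\{u>0:\ u^{2+s}+\kappa_j\rho\in\mathcal C(M)\},\qquad \Omega'(b')=\{u>0:\ b'u^{2+s}+\kappa_j\rho'\in\mathcal C(M')\}.$$

*Step 2: the density of $T$.* Let $\vartheta_i\in[0,\Theta]$ be the eigenvalues of $\Gamma$, with $\Theta$ independent of $n$. Then $X_n=\sqrt n(T/\sigma^2-1)$ has the distribution of $n^{-1/2}\sum\vartheta_i(Z_i^2-1)$, where the $Z_i$ are independent standard normal variables.

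Since $\sum\vartheta_i=n$, the variance of $X_n$ lies in $[2,2\Theta]$, and at least $n/(2\Theta)$ of the $\vartheta_i$ are at least $1/2$. For $n\ge8\Theta$, the characteristic function of $X_n$ at $v$ therefore has modulus

$$\prod(1+4v^2\vartheta_i^2/n)^{-1/4}\le(1+v^2/n)^{-n/(8\Theta)}\le(1+v^2/(8\Theta))^{-1}.$$

Along any subsequence on which the variance converges, $X_n$ is asymptotically normal by Lyapunov's theorem. Fourier inversion then gives uniform convergence of the densities. Consequently, for large $n$, the density of $X_n$ is bounded above and away from 0 on $[-1,1]$.

The same is true under $M'$. So the two density conditions of Lemma 3.3 hold with

$$H_n=[\sigma^2(1-n^{-1/2}),\ \sigma^2(1+n^{-1/2})].$$

Moreover, $P(T\in H_n)$ is bounded away from 0. Since $\Omega$ is compact, there is $u_0\in\Omega$ such that

$$\limsup P(\hat u\in F,\ T\in H_n)>0\quad\text{for every neighbourhood }F\text{ of }u_0 . \tag{4.5}$$

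*Step 3: choice of the second amplitude.* The deterministic parts of the brackets in (4.3) for the two experiments differ by

$$D(u)=\tfrac s2(b'-1)u^2+\kappa_j(\rho-\rho')u^{-s}.$$

We claim that $b'$ can be chosen so that

$$D(u_0)<\min_{u\in\Omega'(b')}D(u). \tag{4.6}$$

If $\kappa_j(\rho-\rho')>0$, take $b'=1+\kappa_j(\rho-\rho')u_0^{-2-s}$. Differentiation shows that $u_0$ is the unique minimizer of $D$ on $(0,\infty)$. Also

$$b'u_0^{2+s}+\kappa_j\rho'=u_0^{2+s}+\kappa_j\rho\in\mathcal C(M).$$

Hence $u_0\notin\Omega'(b')$, and (4.6) holds.

If $\kappa_j(\rho-\rho')=0$, the same identity gives $u_0\notin\Omega'(1)$. Take $b'$ slightly larger than 1 if $\Omega'(1)$ lies to the right of $u_0$, and slightly smaller than 1 otherwise. Then $\Omega'(b')$ remains on the same side of $u_0$, and $D$ is strictly monotone in the direction needed for (4.6).

*Step 4: the contradiction.* By (4.6), there are a number $d$ and compact neighbourhoods $F$ of $u_0$ and $F'$ of $\Omega'(b')$ in $(0,\infty)$ such that

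$$\max_FD<d<\min_{F'}D.$$

Choose $\eta_n\to0$ so that, in both experiments, the remainder in (4.3) is bounded by $\eta_n$ on $F\cup F'$ with probability tending to 1. Let $\mathcal E$ be the event that this bound holds and $\hat u\in F$. Define $\mathcal E'$ in the same way with $\hat u'\in F'$. Then $P(\mathcal E')\to1$.

By (4.5) and Lemma 3.3, for infinitely many $n$ there are outcomes in these events with $T'=T-\beta\delta_nd$. For these outcomes,

$$S'(\lambda_nu)-S(\lambda_nu)=\beta\delta_n[D(u)-d+o(1)],\qquad u\in F\cup F'.$$

For large $n$, this is negative at $\hat u$ and positive at $\hat u'$, contrary to Lemma 3.2. □

**Corollary 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold, and let a residual method have asymptotic inefficiency $J$.*

(i) *If $j=1$, there is $\gamma\in(0,1)$ for which R₁GCV has asymptotic inefficiency at most $J(M)$ for every model $M$ of type (S).*

(ii) *If $j=0$, there is $\gamma\in(0,1]$ for which RGCV has asymptotic inefficiency at most $J(M)$ for every model $M$ of type (S) with $\rho\ge1$.*

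(iii) *Let $j=0$ and $z\ge1$. If $J\le\Psi(z)$ for white noise, then $J(M)=\infty$ whenever $\rho\ge1+z/\kappa$. RGCV with $\gamma=1/z$ has asymptotic inefficiency $\Psi(z)$ for white noise and finite asymptotic inefficiency for every $\rho<1+z/\kappa$.*

*Proof.* Take $c$ from Theorem 4.1(a). For (i), choose $\xi=cB_0/B_1$. For (ii), choose $\gamma=1/(c-\kappa)$ if $c\ge\kappa+1$. Otherwise choose $\gamma=1$, and use the facts that $c/\rho-\kappa<(\kappa+1)/\rho-\kappa\le1$ and that $\Psi$ is nonincreasing on $(-\infty,1]$.

For (iii), inequality (4.1) for white noise gives $c\le\kappa+z$. Hence $c/\rho-\kappa\le0$ when $\rho\ge1+z/\kappa$. The last statement follows from Theorem 4.1(b). □

For AR(1) errors in Example 2.1, the condition in (iii) reads

$$\omega\ \ge\ \frac{z}{z+2\kappa}. \tag{4.7}$$

With $z=1$, we see that every residual method that is asymptotically optimal for prediction under white noise has infinite asymptotic inefficiency for $\omega\ge(r-1)/(3r+1)$. This threshold is below $1/3$ for every $r$. It applies even when $\sigma$ is known.

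## 5 Power-law errors

In this section $\sigma$ is unknown, so $\Phi_n$ does not depend on it. We write $X_n\le n^{x+o_P(1)}$ if $P(X_n>n^{x+\eta})\to0$ for every $\eta>0$, and we use $\ge$ and $=$ in the same way.

Consider first white noise with $a_n^2/\sigma_n^2=n^{e+o(1)}$, where $0\le e<2/s$. By Lemma 3.1(ii),

$$\inf_\lambda ER_j(\lambda)=\sigma_n^2\,n^{e-2(1+e)/(2+s)+o(1)}. \tag{5.1}$$

The lemma applies because $0<(1+e)/(2+s)<1/s\le r$.

**Definition 5.1.** Let $0\le\alpha<1$. A method has *order $\alpha$ for white noise* if

$$I_j\le n^{2\alpha/(2+s)+o_P(1)}$$

under white noise, for all sequences $a_n,\sigma_n$ such that $a_n^2/\sigma_n^2=n^{e+o(1)}$ with $0\le e<2(1-\alpha)/s$.

Order 0 means rate optimality up to factors $n^{o(1)}$. With

$$x_e=\frac{1+e-\alpha}{2+s},$$

the requirement is that $ER_j(\hat\lambda)\le\sigma_n^2n^{e-2x_e+o_P(1)}$. The upper limit on $e$ is equivalent to $e<2x_e$. So the guarantee is required only where the guaranteed risk is smaller than $\sigma_n^2$ by a power of $n$.

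Under (P) with $a=1$ and fixed $\sigma$, Lemma 3.1(ii) shows that the optimal parameter has order $n^{-x_{\rm opt}}$, where

$$x_{\rm opt}=\frac1{2+s-t},\qquad \inf_\lambda ER_j(\lambda)\approx n^{-1+(s-t)x_{\rm opt}}.$$

These are the rates in [13, Theorems 4.1 and 4.2].

**Theorem 5.1.** *Suppose that Assumptions 2.1 and 2.2 hold, $0<t<1/r$ and $0\le\alpha<1-rts/2$. Define*

$$x^*=\max\Big\{\frac{1+rt-\alpha}{2+s},\ \frac{rt-\alpha}{j+t}\Big\}.$$

(a) *Let a residual method have order $\alpha$ for white noise. Apply it under (P) with $a=1$, where $\sigma^2$ is drawn uniformly from any fixed interval $[\sigma_1^2,\sigma_2^2]$, $0<\sigma_1<\sigma_2$, and the risk is computed given $\sigma$. Then*

$$\hat\lambda\le n^{-x^*+o_P(1)}\qquad\text{and}\qquad I_j\ge n^{(s-t)(x^*-x_{\rm opt})+o_P(1)}. \tag{5.2}$$

(b) *Use RGCV if $j=0$ and R₁GCV if $j=1$, with $\xi\approx n^\alpha$. This method has order $\alpha$ for white noise. Under (P) with $a=1$ and any fixed $\sigma$, it satisfies $\hat\lambda=n^{-x^*+o_P(1)}$. If $x^*\ge x_{\rm opt}$, it therefore attains both bounds in (5.2).*

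*Proof.* Note that $0<x^*\le r$, $qr=1-rt$ and $s=q+j+t$.

(a) The second bound in (5.2) follows from the first, by Lemma 3.1(ii) and the monotonicity of the variance. Suppose that the first bound fails. Put

$$\hat x=\max\{0,-\log\hat\lambda/\log n\}.$$

By compactness, there is $x\in[0,x^*)$ such that

$$\limsup P(|\hat x-x|\le\zeta)>0\quad\text{for every }\zeta>0. \tag{5.3}$$

*Step 1: a white noise experiment.* Let $\nu=n^{-1}\sum\bar\lambda_i^t\approx n^{-rt}$ and $H_n=[\nu\sigma_1^2/2,\,2\nu\sigma_2^2]$. The second experiment has white noise, with $\sigma'^2$ uniform on $[\nu\sigma_1^2/4,\,4\nu\sigma_2^2]$ and

$$a'^2=\tfrac12+n^{(2+q)x-1}.$$

With probability tending to 1, both $T/(\sigma^2\nu)$ and $T'/\sigma'^2$ lie in $[1/2,2]$. Given any such values of these ratios, $T$ is uniform on a subinterval of $H_n$ of length $\approx\nu$, and $T'$ is uniform on an interval of length $\approx\nu$ that contains $H_n$. Hence the density conditions of Lemma 3.3 hold, provided that $\mathcal E$ includes the requirement $T/(\sigma^2\nu)\in[1/2,2]$.

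The second experiment has

$$e=rt+\max\{0,(2+q)x-1\}.$$

We claim that

$$x_e>x\qquad\text{and}\qquad e<2x_e . \tag{5.4}$$

Since $x<x^*$, either $(2+s)x<1+rt-\alpha$ or $(j+t)x<rt-\alpha$. In the first case, $x_e>x$ because $e\ge rt$. In the second case,

$$1+e-\alpha\ge rt-\alpha+(2+q)x>(2+s)x,$$

so again $x_e>x$. If $e=rt$, then $e<2x_e$ is the hypothesis on $\alpha$. Otherwise $e-2x=q(x-r)<0$, so $e<2x<2x_e$. This proves (5.4).

Definition 5.1 now applies. Since it covers all sequences, it holds uniformly over the range of $\sigma'$. Thus the risk at $\hat\lambda'$ is at most $\sigma'^2n^{e-2x_e+o_P(1)}$. By Lemma 3.1(ii), the variance at $\lambda_-$ is $\gtrsim\sigma'^2/\log n$, and the squared bias at $n^{-x_e+\zeta}$ is $\approx\sigma'^2n^{e-2x_e+2\zeta}$. Hence, for every small $\zeta>0$,

$$P(\lambda_-\le\hat\lambda'\le n^{-x_e+\zeta})\to1. \tag{5.5}$$

*Step 2: comparison of the residuals.* Let $D=(S'-T')-(S-T)$, $\lambda_x=n^{-x}$ and $N_x=n^{qx-1}$. Then $a'^2=\tfrac12+N_x/\lambda_x^2$ and $N(\lambda)\approx N_x(\lambda_x/\lambda)^q$. On the window, $N'/N\lesssim(n^r\lambda)^{-t}\to0$.

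Apply (3.1) in each experiment. There are events, one in each experiment and each of probability tending to 1, on which the following bounds hold throughout the window:

$$D(\lambda)\le-\tfrac13B_0\lambda^2+CN_x\big[(\lambda/\lambda_x)^2+(\lambda_x/\lambda)^q\big], \tag{5.6}$$

$$D(\lambda)\ge-B_0\lambda^2+C^{-1}N_x(\lambda_x/\lambda)^q . \tag{5.7}$$

By (5.4) and $x<r$, we can fix $\zeta>0$ so small that

$$q(x_e-x-\zeta)>3\zeta,\qquad q(r-x)>3\zeta,\qquad 2\zeta<rt<2(x_e-\zeta),$$

and also $\zeta<x$ if $x>0$. Define

$$d_n=N_xn^{3\zeta}-B_0n^{-2x_e+2\zeta}.$$

Both terms are $o(n^{-rt})$, so $d_n=o(|H_n|)$.

Let $\mathcal E$ be the intersection of $\{|\hat x-x|\le\zeta\}$ with the events of high probability specified above for the first experiment. Let $\mathcal E'$ be the intersection of the event in (5.5) with the event used in (5.6) and (5.7) for the second experiment. By (5.3) and Lemma 3.3, for infinitely many $n$ there are outcomes in $\mathcal E$ and $\mathcal E'$ with $T'=T-d_n$. For these outcomes, $S'-S=D-d_n$.

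*Step 3: the contradiction.* For large $n$, inequality (5.7) gives

$$D(\hat\lambda')\ge-B_0n^{-2x_e+2\zeta}+C^{-1}N_xn^{q(x_e-x-\zeta)}>d_n .$$

Hence $S'(\hat\lambda')>S(\hat\lambda')$.

If $x>0$, then $\hat\lambda\in[\lambda_xn^{-\zeta},\lambda_xn^\zeta]$, and this interval lies in the window. Since $q<1$, we have $x_e-\zeta>x+3\zeta$, and (5.6) gives

$$D(\hat\lambda)\le-\tfrac13B_0n^{-2x-2\zeta}+2CN_xn^{2\zeta}<d_n .$$

If $x=0$, then $\hat\lambda\ge n^{-\zeta}$ and $a'^2\to1/2$. At $\hat\lambda$ we have $\sum(1-h_i)^2\hat g_i^2\gtrsim n^{-2\zeta}$, while $T$ and $T'$ are $O(n^{-rt})=o(n^{-2\zeta})$. The triangle inequality then gives $S'(\hat\lambda)/S(\hat\lambda)\to1/2$.

In either case $S'(\hat\lambda)<S(\hat\lambda)$, contrary to Lemma 3.2. This proves (a).

(b) By (3.2), $\pi\approx n^{\alpha-1}\lambda^{-s}$ on the window. The inequalities below hold with probability tending to 1.

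For white noise, Lemma 3.1 and (3.2) show that $N/(\pi ET)$ is at most $\kappa/(\kappa+1)+o(1)$. So (3.3) gives

$$(G-T)/\sigma_n^2\approx(1+\pi)(a_n^2/\sigma_n^2)\lambda^2+\pi$$

on the window. At $\lambda=n^{-x_e}$, both terms equal $n^{e-2x_e+o(1)}$, which tends to 0. Multiplying or dividing $\lambda$ by a power of $n$ increases one of the terms by a power of $n$. Values $\lambda\ge\lambda_+$ are excluded by (3.4). Thus $\hat\lambda=n^{-x_e+o_P(1)}$. By Lemma 3.1(ii) and (5.1), the method has order $\alpha$.

Under (P), put $\lambda^*=n^{-x^*}$. The definition of $x^*$ says that

$$p^*:=n^{\alpha-1-rt+sx^*}=\max\{n^{-2x^*},\ n^{qx^*-1}\}.$$

On the window, $\pi ET\approx p^*(\lambda^*/\lambda)^s$ and $N\lesssim p^*(\lambda^*/\lambda)^q$. Since $rt/2<x^*\le r$, we have $p^*\le n^{-rt}$. Hence $\pi=O(1)$ on the part of the window where $\lambda\ge\lambda^*$. Fix $\eta\in(0,x^*)$.

We first show that $\hat\lambda\ge\lambda^*n^{-\eta}$. If $x^*=r$, this follows from $\hat\lambda\ge\lambda_-$. Otherwise $\lambda^*$ lies in the window, and (3.3) gives $G(\lambda^*)-T\lesssim p^*$. Since $s>q$, it also gives $G-T\gtrsim p^*n^{s\eta}$ for $\lambda_-\le\lambda\le\lambda^*n^{-\eta}$. So no such $\lambda$ is chosen.

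Next, let $\lambda_1=\lambda^*n^{\eta/2}$ and $\lambda_2=\lambda^*n^\eta$. Both lie in the window, and $\pi(\lambda_1)ET=o(\lambda_1^2+N(\lambda_1))$. From (3.3) and (3.4),

$$G(\lambda_1)-T\le C\lambda_1^2-C^{-1}N(\lambda_1),\qquad \inf_{\lambda\ge\lambda_2}G(\lambda)-T\ge C^{-1}\lambda_2^2-CN(\lambda_2).$$

Since $\lambda_1^2=o(\lambda_2^2)$ and $N(\lambda_2)=o(N(\lambda_1))$, we get $\hat\lambda<\lambda_2$. Hence $\hat\lambda=n^{-x^*+o_P(1)}$. If $x^*\ge x_{\rm opt}$, the variance determines the exponent of the risk at $\hat\lambda$, which gives the last statement. □

**Corollary 5.1.** *Suppose that Assumptions 2.1 and 2.2 hold and $0<t<1/r$. Apply a residual method of order 0 for white noise in the setting of Theorem 5.1(a).*

(i) *For the $W$ norm risk, (5.2) holds with*

$$x^*=\begin{cases}\dfrac{r(1+rt)}{3r+1},&0<t\le t_c,\\[2ex]\dfrac{rt}{1+t},&t_c\le t<1/r.\end{cases}$$

*The inefficiency is at least a positive power of $n$. R₁GCV with any fixed $\gamma\in(0,1)$ attains the bound for all these $t$.*

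(ii) *For the prediction risk, $ER_0(\hat\lambda)\ge n^{-rt+o_P(1)}$. This is the exponent of the risk of interpolating the noisy data.*

*Proof.* For $j=1$ and $\alpha=0$, the first entry in the definition of $x^*$ is at least the second exactly when $rt^2-2rt+1\ge0$, that is, when $t\le t_c$. Also $x^*>x_{\rm opt}$, because

$$(1+rt)(2+s-t)-(2+s)=t\,[r(2+s-t)-1]>0.$$

For $j=0$ and $\alpha=0$, we have $x^*=r$. Hence the risk is at least $n^{-1+qr+o_P(1)}=n^{-rt+o_P(1)}$, while $ER_0(0)=ET\approx n^{-rt}$. □

The first rate in (i) is the one found for the expected R₁GCV function in [13, Theorem 4.3]. A residual method therefore cannot improve the resulting risk by a power of $n$ while keeping order 0 for white noise. The restriction on $t$ in that theorem is also intrinsic. Beyond $t_c$, every residual method of order 0 chooses a parameter that is smaller than $n^{-r(1+rt)/(3r+1)}$ by a power of $n$.

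## 6 Numerical values and scope

Take $r=6$, the decay rate in the second derivative problem of [13], and consider the prediction risk with AR(1) errors in Example 2.1. Then $\kappa=1.4$ and $\Psi(z)=(z^{12/13}+12z^{-1/13})/13$. The values below come from Corollary 4.1(iii) and (4.7).

| $z$ | Asymptotic inefficiency allowed for white noise | Every such residual method breaks down for | RGCV parameter attaining the threshold |
|---|---|---|---|
| 1 | 1 | $\omega\ge5/19$ (about 0.263) | $\gamma=1$ |
| 10 | 1.42 | $\omega\ge25/32$ (about 0.781) | $\gamma=0.1$ |
| 11.2 | 1.48 | $\omega\ge0.8$ | $\gamma=0.089$ |

The second row agrees with the observation in [13] that RGCV with $\gamma=0.1$ works at $\omega=0.4$ and is unstable at $\omega=0.8$. The agreement is only indicative, since that experiment has $n=101$ and we do not claim that it satisfies our assumptions.

The bounds arise from the form of the criterion, since the data do contain enough information to estimate $\sigma^2\rho$. Under (S) with fixed $a$ and $\sigma$, Lemma 3.1 shows that

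$$\hat v=\frac{S(2\lambda_-)-S(\lambda_-)}{\kappa(1-2^{-1/r})\mu_2(\lambda_-)}\ \to\ \sigma^2\rho$$

in probability. The argument for Theorem 4.1(b), with $c=(\kappa+1)\rho$, then shows that minimizing $S+2\hat v\mu_1$ over $\lambda\ge\lambda_-$ gives $I_0\to1$ in probability. This criterion follows the familiar idea of correcting for estimated dependence [1, 7]. Its value at $\lambda$ uses the residual at other parameter values, so it falls outside Definition 1.1. In the settings of Sections 4 and 5, any method that beats our bounds must likewise use more of the data than $S(\lambda)$ when it assesses $\lambda$.
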